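\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newcommand{\bm}[1]{\mathbf{#1}}
\newcommand{\Ord}[1]{\mathcal{O}\left(#1\right)}
\newcommand{\tOrd}[1]{\widetilde{\mathcal{O}}\left(#1\right)}
\newcommand{\ket}[1]{\left|#1\right\rangle}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tout}{t_{\rm out}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{defn}{Definition}
\newtheorem{oracle}{Data Input}

\title{Quantum Alphatron: a short proof via the matching loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum subroutines speed up learning algorithms at the price of approximation errors, and one has to show that the learning guarantee survives them. Yang, Guo, Santha, and Rebentrost studied this question for the \textit{Alphatron} of Goel and Klivans. In this work, we give a short and self-contained proof of their main theorem, with the same sample sizes, success probability, and run time. The training phase is analyzed with one convexity inequality, one deviation bound, and a telescoping sum. The resulting error bound is stronger than the original one, as it does not depend on the range of the noise function. We also discuss what this means for the quantum advantage.
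\end{abstract}

\section{Introduction}

Few algorithms for non-linear regression come with guarantees that hold for every input distribution. One of them is the \textsc{Alphatron} of Goel and Klivans \cite{GK}, which extends the \textsc{GLMtron} \cite{KKKS} to kernels and to a noise term inside the activation function. Its run time is dominated by inner products, which are natural targets for amplitude estimation. The main result of Yang, Guo, Santha, and Rebentrost \cite[Theorems 9 and 10]{YGSR} states that the resulting \textsc{Quantum\_Alphatron} keeps the classical learning guarantee and, for a range of parameters, is faster than the classical algorithm on the same input.

The existing proof follows Refs.~\cite{KKKS,GK}. It imports a convergence lemma that is valid in a ball around the target, and perturbs it. It then needs a concentration bound for the label noise, a second one for the noise function, a stopping time that keeps the iterates in the ball, and a Rademacher generalization bound for the squared error. In addition, the perturbation step \cite[Lemma 7]{YGSR} applies the triangle inequality to squared norms and thereby omits a cross term.

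In this work, we measure progress by the \emph{matching loss}, for which the \textsc{Alphatron} is gradient descent. Two observations shorten the argument. First, the noise function and the estimation error both just move the point at which this convex loss is linearized, so a single scalar inequality handles both. Second, the population loss exceeds the empirical loss, on the whole feature space, by at most a small constant plus a small multiple of the squared distance to the target. This distance is the potential of gradient descent, so a weighted telescoping sum absorbs it. Hence there is no perturbation step, no ball, and no stopping time, and one probabilistic bound on the training set replaces three. We prove this bound from Markov's inequality. The only results that we import are amplitude estimation and quantum maximum finding.

The ingredients have a history. The matching loss goes back to Ref.~\cite{AHW}, and its relation to the \textsc{GLMtron} and to the squared error is known \cite{Kanade,GGKS}. Linearizing at a perturbed point is the inexact oracle idea of Ref.~\cite{DGN}. Our deviation bound uses symmetrization and the contraction principle \cite{LT}, with a quadratic offset in the spirit of Refs.~\cite{LRS,VKR}. A related bound for regularized objectives is given in Ref.~\cite{SSS}. The closest analyses of unprojected gradient descent are Ref.~\cite{PZTT}, which also retains the squared distance in the descent inequality but treats a fixed design, and Refs.~\cite{SMR,ALS}, which first confine the iterates to a ball. Our contribution is to combine these ideas into a proof that tolerates adaptive estimation errors without locating the iterates.

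Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:loop} proves the learning guarantee for any method of estimating the inner products, and Section~\ref{sec:quantum} applies it to the quantum method. Section~\ref{sec:discuss} compares the run times. The appendices prove two concentration bounds and one quantum lemma.

\section{Preliminaries and Alphatron algorithm}\label{sec:prelim}

\subsection{Notations and costs}
We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B^n$ for its unit ball in $\R^n$, and $\log$ for the natural logarithm. Poly-logarithmic factors are hidden by $\tOrd{\cdot}$. As in Ref.~\cite{YGSR}, classical arithmetic is exact and has unit cost, and so does an evaluation of the activation function.

\subsection{The learning model}
Let $\psi:\mathbb B^n\to\mathbb B^N$ be a feature map with kernel $\mathcal K(\bm x,\bm x'):=\ip{\psi(\bm x)}{\psi(\bm x')}$. Ref.~\cite{YGSR} takes the multinomial kernel $\frac1{d+1}\sum_{k=0}^d(\bm x\cdot\bm x')^k$, whose values lie in $[0,1]$. We only use that $\|\psi(\bm x)\|\le1$.

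\begin{defn}[Concept class and distribution]\label{def:class}
Let $B,L,\zeta,\epsilon>0$, and let $u:\R\to[0,1]$ be known, non-decreasing, and $L$-Lipschitz. Examples $(\bm x,y)\in\mathbb B^n\times[0,1]$ come from a distribution $\mathcal D$ with
\[
\E[y\mid\bm x]=c(\bm x):=u\big(\ip{\bm v}{\psi(\bm x)}+\xi(\bm x)\big),
\]
where $\|\bm v\|\le B$, and the noise function obeys $|\xi|\le\zeta$ and $\E[\xi(\bm x)^2]\le\epsilon$.
\end{defn}

The error of a hypothesis $h:\mathbb B^n\to[0,1]$ is $\varepsilon(h):=\E[(h(\bm x)-c(\bm x))^2]\le1$. An algorithm \emph{weakly p-concept learns} the class up to $\epsilon_0$ if, for every such $\mathcal D$ and every $\delta>0$, its output has error at most $\epsilon_0$ with probability at least $1-\delta$.

\subsection{Alphatron algorithm}
A training set $(\bm x_i,y_i)_{i=1}^{m_1}$ and a validation set $(\bm a_j,b_j)_{j=1}^{m_2}$ are drawn independently from $\mathcal D$. Put $m:=m_1+m_2$ and $\psi_i:=\psi(\bm x_i)$. The kernel matrices $K_{ji}:=\mathcal K(\bm x_j,\bm x_i)$ and $K'_{ji}:=\mathcal K(\bm a_j,\bm x_i)$ have rows $K_j$ and $K'_j$, and $K_{\max}\le1$ is the largest absolute value of their entries.

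\begin{algorithm}[H]
\caption{\textsc{Alphatron} with estimated inner products}\label{alg}
\DontPrintSemicolon
$\alpha^0\gets\bm 0\in\R^{m_1}$\;
\For{$t\gets0$ \KwTo $T-1$}{
$r^t_j\gets$ an estimate of $\alpha^t\cdot K_j$, for $j=1,\dots,m_1$\;
$s^t_j\gets$ an estimate of $\alpha^t\cdot K'_j$, for $j=1,\dots,m_2$\;
$\alpha^{t+1}_j\gets\alpha^t_j+\frac1{Lm_1}\big(y_j-u(r^t_j)\big)$, for $j=1,\dots,m_1$\;
}
\textbf{Output} $\alpha^{\tout}$, where $\tout$ minimizes $\frac1{m_2}\sum_j(u(s^t_j)-b_j)^2$ over $0\le t<T$\;
\end{algorithm}

The vector $\alpha^t$ describes the hypothesis $h^t(\bm x):=u\big(\sum_i\alpha^t_i\mathcal K(\bm x,\bm x_i)\big)$. With exact inner products this is the classical algorithm, which takes time $\Ord{Tm^2}$ given the kernel matrices. Since $|y_j-u(r_j^t)|\le1$, any choice of estimates gives
\begin{equation}\label{eq:l1}
\|\alpha^t\|_1\le t/L .
\end{equation}
The initial hypothesis is the constant $u(0)$, so the Lipschitz property gives
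\begin{equation}\label{eq:h0}
\varepsilon(h^0)\le2L^2B^2+2L^2\epsilon .
\end{equation}

The parameters are those of Ref.~\cite{YGSR}, rounded up to integers. Our guarantees hold with probability $1-3\delta$, so only $\delta<1/3$ is of interest.

\begin{defn}[Parameters]\label{def:param}
Let $\delta\in(0,1/3)$ and $\Lambda:=\log(1/\delta)>1$. For constants $C,C'>0$, set
\[
T:=\Big\lceil CBL\sqrt{m_1/\Lambda}\Big\rceil,\quad
m_2:=\lceil C'm_1\log(T/\delta)\rceil,\quad
A_2:=L\sqrt\epsilon+L\zeta\sqrt[4]{\frac{\Lambda}{m_1}}+BL\sqrt{\frac{\Lambda}{m_1}}.
\]
Implied constants depend only on $C$ and $C'$.
\end{defn}

\section{Main loop with approximated inner products}\label{sec:loop}

In the next theorem, the estimation errors may be biased and may depend on the earlier iterations.

\begin{theorem}[Learning guarantee with estimates]\label{thm:loop}
Assume Definitions~\ref{def:class} and~\ref{def:param}, and let $\epsilon_I\ge0$. Suppose that the iterates of Algorithm~\ref{alg} are independent of the validation set, and that with probability at least $1-\delta$ all estimates have additive error at most $\epsilon_I$. Then, with probability at least $1-3\delta$,
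\begin{equation}\label{eq:main}
\varepsilon(h^{\tout})\in\Ord{L^2\epsilon+BL\sqrt{\Lambda/m_1}+L\epsilon_I}.
\end{equation}
In particular, $\varepsilon(h^{\tout})\in\Ord{A_2+L\epsilon_I}$.
\end{theorem}

The proof uses the matching loss $\ell(a,y):=\int_0^a(u(\tau)-y)\,d\tau$ and its standard linearization bounds.

\begin{lemma}[Linearization]\label{lem:lin}
For all $a,r\in\R$ and $y\in[0,1]$,
\[
\frac{(u(a)-u(r))^2}{2L}\;\le\;\ell(a,y)-\ell(r,y)-(u(r)-y)(a-r)\;\le\;\frac L2(a-r)^2 .
\]
\end{lemma}
\begin{proof}
As $u$ is non-decreasing, the middle expression is the area under $|u(\tau)-u(r)|$ between $r$ and $a$. This function is at most $L|\tau-r|$, which gives the upper bound. It is at least $H-L|\tau-a|$, where $H:=|u(a)-u(r)|\le L|a-r|$. Hence the area contains a triangle of height $H$ and base $H/L$, which gives the lower bound.
\end{proof}

We describe a weight vector by its displacement $\bm z\in\R^N$ from the target $\bm v$. Its excess loss on an example, on the distribution, and on the training set is
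\begin{gather*}
f(\bm z;\bm x,y):=\ell\big(\ip{\bm v+\bm z}{\psi(\bm x)},y\big)-\ell\big(\ip{\bm v}{\psi(\bm x)},y\big),\\
G(\bm z):=\E f(\bm z;\bm x,y),\qquad
\widehat G(\bm z):=\frac1{m_1}\sum_{i=1}^{m_1}f(\bm z;\bm x_i,y_i).
\end{gather*}
We need one concentration bound for each data set. Both are proved in Appendix~\ref{app:conc}.

\begin{lemma}[Training set]\label{lem:train}
Fix $\theta>0$. With probability at least $1-\delta$, all $\bm z\in\R^N$ satisfy
\[
G(\bm z)\le\widehat G(\bm z)+2\theta\|\bm z\|^2+\frac{2\log(2/\delta)}{\theta m_1}.
\]
\end{lemma}

\begin{lemma}[Validation set]\label{lem:valid}
Let the iterates be independent of the validation set. With probability at least $1-\delta$, the following holds. If all $s^t_j$ have error at most $\epsilon_I$, then
\[
\varepsilon(h^{\tout})\le3\min_{0\le t<T}\varepsilon(h^t)+8L\epsilon_I+\frac{32\log(2T/\delta)}{m_2}.
\]
\end{lemma}

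\begin{proof}[Proof of Theorem~\ref{thm:loop}]
Since $\varepsilon(h)\le1$ for every $h$, we may assume $L\epsilon_I\le1$ and $L\sqrt\epsilon\le1$. Then $L^2\epsilon\le L\sqrt\epsilon$, so it suffices to prove Eq.~\eqref{eq:main}. If $T=1$, then $CBL\le\sqrt{\Lambda/m_1}$ and the claim follows from Eq.~\eqref{eq:h0}.

Let $T\ge2$. With probability at least $1-3\delta$, all estimates are accurate and the conclusions of Lemma~\ref{lem:train}, with $\theta:=L/(4T)$, and of Lemma~\ref{lem:valid} hold. We work on this event. Put $\bm z_t:=\sum_i\alpha^t_i\psi_i-\bm v$, so that $h^t(\bm x)=u(\ip{\bm v+\bm z_t}{\psi(\bm x)})$ and $\|\bm z_0\|\le B$.

\emph{Linearizing at the noisy target.} Take $r=\ip{\bm v}{\psi(\bm x)}+\xi(\bm x)$ in Lemma~\ref{lem:lin}, so that $u(r)=c(\bm x)$. The lower bound at $a=\ip{\bm v+\bm z_t}{\psi(\bm x)}$ and the upper bound at $a=\ip{\bm v}{\psi(\bm x)}$ give
\[
f(\bm z_t;\bm x,y)\ge(c(\bm x)-y)\ip{\bm z_t}{\psi(\bm x)}+\frac{(h^t(\bm x)-c(\bm x))^2}{2L}-\frac L2\xi(\bm x)^2 .
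\]
Over a fresh example, the first term on the right has mean zero. Hence
\begin{equation}\label{eq:pop}
\varepsilon(h^t)\le2L\,G(\bm z_t)+L^2\epsilon .
\end{equation}

\emph{Linearizing at the estimates.} Let $1\le t<T$ and $r_i:=r_i^{t-1}$. The last step was
\[
\Delta:=\bm z_{t-1}-\bm z_t=\frac1{Lm_1}\sum_i(u(r_i)-y_i)\psi_i,\qquad\text{with }\|\Delta\|\le1/L .
\]
As $r_i$ estimates $\ip{\bm v+\bm z_{t-1}}{\psi_i}$, it is within $\|\Delta\|+\epsilon_I$ of $\ip{\bm v+\bm z_t}{\psi_i}$. Take $r=r_i$ in Lemma~\ref{lem:lin}. This time, use the upper bound at $a=\ip{\bm v+\bm z_t}{\psi_i}$ and the lower bound, weakened to $0$, at $a=\ip{\bm v}{\psi_i}$. Averaging over $i$ gives
\[
\widehat G(\bm z_t)\le L\ip{\Delta}{\bm z_t}+\frac L2(\|\Delta\|+\epsilon_I)^2 .
\]
With $2\ip{\Delta}{\bm z_t}+\|\Delta\|^2=\|\bm z_{t-1}\|^2-\|\bm z_t\|^2$, $L\|\Delta\|\le1$, and $L\epsilon_I\le1$, this becomes
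\begin{equation}\label{eq:emp}
2L\,\widehat G(\bm z_t)\le L^2\big(\|\bm z_{t-1}\|^2-\|\bm z_t\|^2\big)+3L\epsilon_I .
\end{equation}

\emph{Telescoping.} Lemma~\ref{lem:train} links Eqs.~\eqref{eq:pop} and~\eqref{eq:emp}, and yields
\[
\varepsilon(h^t)-E\le L^2\Big(\|\bm z_{t-1}\|^2-\Big(1-\frac1T\Big)\|\bm z_t\|^2\Big),
\qquad E:=L^2\epsilon+3L\epsilon_I+\frac{16T\log(2/\delta)}{m_1}.
\]
Multiply by $T-t$ and use $(T-t)(1-1/T)\ge T-t-1$. Then
\[
\sum_{t=1}^{T-1}(T-t)\big(\varepsilon(h^t)-E\big)
\le L^2\sum_{t=1}^{T-1}\Big((T-t)\|\bm z_{t-1}\|^2-(T-t-1)\|\bm z_t\|^2\Big)\le(T-1)L^2B^2 .
\]
The weights add up to $T(T-1)/2$, so $\min_t\varepsilon(h^t)\le E+2L^2B^2/T$. The last term of Lemma~\ref{lem:valid} is $\Ord{1/m_1}$, and therefore
\[
\varepsilon(h^{\tout})\in\Ord{L^2\epsilon+L\epsilon_I+\frac{L^2B^2}{T}+\frac{T\Lambda}{m_1}}.
\]
Since $T\ge2$, it lies between $CBL\sqrt{m_1/\Lambda}$ and twice this value. Hence both of the last two terms are $\mathcal O(BL\sqrt{\Lambda/m_1})$.
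\end{proof}

\section{Quantum Alphatron}\label{sec:quantum}

It remains to produce the estimates. The input and memory models are those of Ref.~\cite{YGSR}.

\begin{oracle}\label{input}
The entries of $K$ and $K'$ have $\Ord1$ bits. For each row $\bm q$ of either matrix, the operation $\ket i\ket0\mapsto\ket i\ket{q_i}$ is available at unit cost.
\end{oracle}

\begin{defn}[Quantum RAM]
A non-zero vector $\bm p\in\R_{\ge0}^{m_1}$ with $b$-bit entries can be stored in time $\tOrd{bm_1}$. Afterwards, a unitary preparing $\sum_i\sqrt{p_i/\|\bm p\|_1}\ket i$ can be applied in time $\Ord{b\,\mathrm{polylog}\,m_1}$.
\end{defn}

The \textsc{Quantum\_Alphatron} \cite[Algorithm 7]{YGSR} is Algorithm~\ref{alg} with the following estimates. Here $\bar m$ stands for $m_1$ if $\bm q$ is a row of $K$, and for $m_2$ if it is a row of $K'$. Superscripts $\pm$ denote positive and negative parts.
\begin{enumerate}
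\item Before the loop, determine $\max_i|q_i|$ for every row $\bm q$ by quantum maximum finding (Fact~\ref{fact:max} in Appendix~\ref{app:quantum}), with failure probability $\delta/(4\bar m)$.
\item In iteration $t$, truncate the entries of $\alpha^t$ towards zero after $\lceil\log_2(2m_1/\epsilon_I)\rceil$ fractional bits.\footnote{Ref.~\cite{YGSR} has an extra factor $K_{\max}$ inside this logarithm. Any a priori upper bound on $K_{\max}$ works there. We take $1$, so that the precision does not depend on the validation set.} Call the result $\tilde\alpha$, and store $\tilde\alpha^+$ and $\tilde\alpha^-$ in quantum RAM.
\item For every row $\bm q$, estimate the four products $\tilde\alpha^\pm\cdot\bm q^\pm$ by Lemma~\ref{lem:ip} in Appendix~\ref{app:quantum}, with $M$ the value found in Step~1, accuracy $\epsilon_I/8$, and failure probability $\delta/(16T\bar m)$. Their signed sum is the estimate of $\alpha^t\cdot\bm q$.
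\end{enumerate}
Entries of $\bm q^\pm$ are capped at $M$ in Step~3, which has no effect when Step~1 succeeds.

\begin{theorem}[Quantum Alphatron; Theorem 9 of Ref.~\cite{YGSR}]\label{thm:quantum}
Assume Definitions~\ref{def:class} and~\ref{def:param} and Data Input~\ref{input}, and let $\epsilon_I>0$. With probability at least $1-3\delta$, the output of the \textsc{Quantum\_Alphatron} satisfies Eq.~\eqref{eq:main} and
\[
\varepsilon(h^{\tout})\in\Ord{A_2+L\epsilon_I}\subseteq\Ord{A_2+L\epsilon_I+L^2\epsilon_I^2}.
\]
The run time is
\begin{equation}\label{eq:time}
\tOrd{m^{1.5}\log\frac1\delta+Tm+T^2m\frac{K_{\max}}{L\epsilon_I}\log\frac1\delta}.
\end{equation}
In particular, $\epsilon_I=\sqrt\epsilon$ gives $\varepsilon(h^{\tout})\in\Ord{A_2}$.
\end{theorem}
\begin{proof}
The failure probabilities add up to $\delta/2$ in Step~1 and to $\delta/2$ in Step~3. If nothing fails, the truncation changes each inner product by at most $\epsilon_I/2$, and the four estimates add at most $\epsilon_I/2$. The iterates are computed from the training set alone. Hence Theorem~\ref{thm:loop} applies.

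Step~1 costs $\tOrd{\sqrt m\,\Lambda}$ for each of the $m$ rows. Step~2 and the classical operations cost $\tOrd m$ per iteration. Step~3 makes $4Tm$ calls in total, and by Eq.~\eqref{eq:l1} each costs $\tOrd{1+TK_{\max}\Lambda/(L\epsilon_I)}$. The sum is Eq.~\eqref{eq:time}.
\end{proof}

\section{Discussion}\label{sec:discuss}

Theorem~\ref{thm:loop} also covers other ways of obtaining the inner products. The case $\epsilon_I=0$ gives the classical guarantee of Ref.~\cite{GK}. If the kernel matrices are pre-computed with entrywise error $\epsilon_K$, then Eq.~\eqref{eq:l1} allows $\epsilon_I=T\epsilon_K/L$. The error is then $\Ord{A_2+T\epsilon_K}$, which implies the bound of \cite[Theorem 7]{YGSR}.

We now compare the run times. Two kinds of instances require no computation. If $T=1$, the output is always $h^0$. If $B<\sqrt\epsilon$, then Eq.~\eqref{eq:h0} gives $\varepsilon(h^0)\le\min\{1,4L^2\epsilon\}\le2L\sqrt\epsilon$. On these instances, we let the learner return $h^0$ at once.

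\begin{theorem}[Quantum p-concept learnability; Theorem 10 of Ref.~\cite{YGSR}]\label{thm:adv}
In the setting of Theorem~\ref{thm:quantum}, let $4\zeta^4>B^2\epsilon$, $m_1\ge m_1':=16\zeta^4\Lambda/\epsilon^2$, and $\epsilon_I=\sqrt\epsilon$. For a large enough constant $C''$, the \textsc{Quantum\_Alphatron} weakly p-concept learns the class up to $2C''L\sqrt\epsilon$. Its run time is $\tOrd{Tm^2/R}$, where
\[
R:=\frac{\zeta^2}{B\sqrt\epsilon},
\]
compared with $\Ord{Tm^2}$ for the classical algorithm on the same input.
\end{theorem}
\begin{proof}
The assumptions say that $R>1/2$ and $m_1\ge16R^2B^2\Lambda/\epsilon$. The last two terms of $A_2$ are thus at most $L\sqrt\epsilon/2$ each, so $A_2\le2L\sqrt\epsilon$. Theorem~\ref{thm:quantum}, with $\delta$ a third of the desired failure probability, gives learnability.

For the run time, we may assume $T\ge2$ and $B\ge\sqrt\epsilon$. Divide the terms of Eq.~\eqref{eq:time} by $Tm^2$, and use $K_{\max}\le1$, $m\ge C'm_1\Lambda$, and $T\le2CBL\sqrt{m_1/\Lambda}$. We obtain at most
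\[
\frac{\Lambda}{T\sqrt m}+\frac1m+\frac{T\Lambda}{L\sqrt\epsilon\,m}
\in\Ord{\sqrt{\frac{\Lambda}{m_1}}+\frac{B}{\sqrt{\epsilon m_1\Lambda}}}\subseteq\Ord{\frac1R}.\qedhere
\]
\end{proof}

The condition that both algorithms use the same input matters. The sample size $m_1'$ is dictated by the term of $A_2$ that contains $\zeta$, and this term is absent from Eq.~\eqref{eq:main}. Hence $m_1'':=4B^2\Lambda/\epsilon$ training examples give error $\Ord{L\sqrt\epsilon}$ for every $\zeta$. Table~\ref{tab} shows that the two run time bounds agree at this sample size, and that they are smaller by a factor $R^4$ than the quantum bound at $m_1'$. Thus Theorem~\ref{thm:adv} holds as stated, but it does not give an advantage over a classical learner that discards the surplus examples.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
Training set size & Classical run time & Quantum run time\\
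\hline\hline
$m_1'$ & $BL\zeta^{10}/\epsilon^5$ & $B^2L\zeta^8/\epsilon^{4.5}$\\
\hline
$m_1''$ & $B^6L/\epsilon^{2.5}$ & $B^6L/\epsilon^{2.5}$\\
\hline
\end{tabular}
\caption{Upper bounds on the time to reach error $\Ord{L\sqrt\epsilon}$, for $4\zeta^4>B^2\epsilon$, $B\ge\sqrt\epsilon$, and $T\ge2$. Constants and logarithmic factors, including $\Lambda$, are omitted.}
\label{tab}
\end{table}

\appendix

\section{Concentration bounds}\label{app:conc}

\begin{proof}[Proof of Lemma~\ref{lem:train}]
Write $f_i(\bm z):=f(\bm z;\bm x_i,y_i)$. Since $|u-y_i|\le1$, we have
\begin{equation}\label{eq:lip}
f_i(\bm 0)=0,\qquad|f_i(\bm z)-f_i(\bm z')|\le|\ip{\bm z-\bm z'}{\psi_i}| .
\end{equation}
For a function $F$ on $\R^N$, define $\Phi(F):=\sup_{\bm z}\exp\big(\theta F(\bm z)-\theta^2m_1\|\bm z\|^2\big)$, which is convex in $F$. The lemma asserts that $\Phi\big(\frac12\sum_i(G-f_i)\big)\le2/\delta$ with probability at least $1-\delta$. By Markov's inequality, it suffices to bound the expectation by $2$.

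Let the $f_i'$ come from an independent copy of the training set, and let the $\sigma_i$ be independent uniform signs. Jensen's inequality, the symmetry of $f_i'-f_i$, and convexity give
\[
\E\,\Phi\Big(\tfrac12\sum_i(G-f_i)\Big)
\le\E\,\Phi\Big(\tfrac12\sum_i\sigma_i(f_i'-f_i)\Big)
\le\E\,\Phi\Big(\sum_i\sigma_if_i\Big).
\]

Next, we replace $f_i(\bm z)$ by $\ip{\bm z}{\psi_i}$, one index at a time. Fix the data and all signs but $\sigma_i$, and write the exponent as $p(\bm z)+\theta\sigma_if_i(\bm z)$. Let $M_\pm:=\sup_{\bm z}\big(p(\bm z)\pm\theta\ip{\bm z}{\psi_i}\big)$, which is finite due to the quadratic term, and let $M:=\max\{M_+,M_-\}$. For any $\bm z,\bm z'$, put $X:=p(\bm z)+\theta f_i(\bm z)$ and $X':=p(\bm z')-\theta f_i(\bm z')$. Eq.~\eqref{eq:lip} gives $X,X'\le M$ and $X+X'\le M_++M_-$. Expanding $(e^M-e^X)(e^M-e^{X'})\ge0$, we find
\[
e^X+e^{X'}\le e^M+e^{X+X'-M}\le e^{M_+}+e^{M_-}.
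\]
Taking the supremum over $\bm z$ and $\bm z'$ shows that the replacement does not decrease the average over $\sigma_i$.

After all replacements, the exponent is $\theta\ip{\bm z}{\bm S}-\theta^2m_1\|\bm z\|^2\le\|\bm S\|^2/(4m_1)$, where $\bm S:=\sum_i\sigma_i\psi_i$. In the expansion of $\|\bm S\|^{2k}$, only the terms whose $2k$ indices can be matched in equal pairs have non-zero mean. There are at most $(2k-1)!!\,m_1^k\le2^kk!\,m_1^k$ such terms, and each is at most $1$. Hence
\[
\E\exp\frac{\|\bm S\|^2}{4m_1}=\sum_{k\ge0}\frac{\E\|\bm S\|^{2k}}{k!\,(4m_1)^k}\le\sum_{k\ge0}2^{-k}=2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:valid}]
This is the usual hold-out argument. Condition on the iterates. For an example $(\bm a,b)$, let
\[
Z_t:=(h^t(\bm a)-b)^2-(c(\bm a)-b)^2=(h^t(\bm a)-c(\bm a))\,(h^t(\bm a)+c(\bm a)-2b).
\]
Then $|Z_t|\le1$, $\E Z_t=\varepsilon(h^t)$, and $\E Z_t^2\le4\varepsilon(h^t)$. From $e^x\le1+x+x^2$ on $[-1,1]$, we get $\E e^{\pm Z_t/8}\le\exp\big((1\pm2)\varepsilon(h^t)/16\big)$. Let $\bar Z_t$ be the average of $Z_t$ over the validation set, and let $\gamma:=8\log(2T/\delta)/m_2$. By Markov's inequality for $e^{\pm m_2\bar Z_t/8}$ and a union bound, with probability at least $1-\delta$,
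\[
\tfrac12\varepsilon(h^t)-\gamma\le\bar Z_t\le\tfrac32\varepsilon(h^t)+\gamma\qquad\text{for all }0\le t<T.
\]
If the estimates are accurate, each $(u(s_j^t)-b_j)^2$ is within $2L\epsilon_I$ of $(h^t(\bm a_j)-b_j)^2$. The choice of $\tout$ then gives $\bar Z_{\tout}\le\bar Z_t+4L\epsilon_I$ for all $t$. Therefore $\varepsilon(h^{\tout})\le3\varepsilon(h^t)+8L\epsilon_I+4\gamma$.
\end{proof}

\section{Quantum subroutines}\label{app:quantum}

We state the two imported results with their success probabilities amplified by repetition.

\begin{fact}[Maximum finding \cite{DH}]\label{fact:max}
Given quantum query access to $k$ numbers, there is an algorithm with run time $\widetilde{\mathcal O}(\sqrt k\log(1/\gamma))$ that returns one of them, which is the largest with probability at least $1-\gamma$.
\end{fact}

\begin{fact}[Amplitude estimation {\cite[Theorem 12]{BHMT}}]\label{fact:ae}
Let a unitary $U$ prepare a state whose last qubit is measured as $0$ with probability $P$. For $\eta\in(0,1)$ and $\gamma\in(0,1/2)$, one can estimate $P$ to additive error $\eta$ with probability at least $1-\gamma$, using $\Ord{\eta^{-1}\log(1/\gamma)}$ controlled applications of $U$ and $U^\dagger$. The number of other gates per application is linear in the number of qubits, up to logarithmic factors.
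\end{fact}

The following standard construction is also the one used in Ref.~\cite{YGSR}.

\begin{lemma}[Inner product estimation]\label{lem:ip}
Let $\bm p\ge0$ be stored in quantum RAM with $\|\bm p\|_1$ known, and let $\bm q\in[0,M]^{m_1}$ be given by quantum query access with $M$ known. For $\eta>0$ and $\gamma\in(0,1/2)$, one can estimate $\bm p\cdot\bm q$ to additive error $\eta$ with probability at least $1-\gamma$ in time $\tOrd{1+\frac{\|\bm p\|_1M}{\eta}\log\frac1\gamma}$.
\end{lemma}
\begin{proof}
If $\|\bm p\|_1M\le\eta$, return $0$. Otherwise, use the memory once, query $\bm q$, rotate an extra qubit, and undo the query. This prepares
\[
\sum_i\sqrt{\frac{p_i}{\|\bm p\|_1}}\ket i\left(\sqrt{\frac{q_i}{M}}\ket0+\sqrt{1-\frac{q_i}{M}}\ket1\right),
\]
for which $P=\bm p\cdot\bm q/(\|\bm p\|_1M)$. Apply Fact~\ref{fact:ae} with accuracy $\eta/(\|\bm p\|_1M)$ and rescale.
\end{proof}

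\begin{thebibliography}{99}
\small
\bibitem{ALS} I.~Amir, R.~Livni, and N.~Srebro. Thinking outside the ball: optimal learning with gradient descent for generalized linear stochastic convex optimization. arXiv:2202.13328.
\bibitem{AHW} P.~Auer, M.~Herbster, and M.~K.~Warmuth. Exponentially many local minima for single neurons. \emph{NIPS}, 1995.
\bibitem{BHMT} G.~Brassard, P.~H{\o}yer, M.~Mosca, and A.~Tapp. Quantum amplitude amplification and estimation. \emph{Contemporary Mathematics} 305, 53--74, 2002.
\bibitem{DGN} O.~Devolder, F.~Glineur, and Yu.~Nesterov. First-order methods of smooth convex optimization with inexact oracle. \emph{Mathematical Programming} 146, 37--75, 2014.
\bibitem{DH} C.~D\"urr and P.~H{\o}yer. A quantum algorithm for finding the minimum. arXiv:quant-ph/9607014.
\bibitem{GK} S.~Goel and A.~Klivans. Learning neural networks with two nonlinear layers in polynomial time. \emph{COLT}, 2019. arXiv:1709.06010.
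\bibitem{GGKS} A.~Gollakota, P.~Gopalan, A.~Klivans, and K.~Stavropoulos. Agnostically learning single-index models using omnipredictors. arXiv:2306.10615.
\bibitem{KKKS} S.~Kakade, A.~T.~Kalai, V.~Kanade, and O.~Shamir. Efficient learning of generalized linear and single index models with isotonic regression. \emph{NIPS}, 2011. arXiv:1104.2018.
\bibitem{Kanade} V.~Kanade. Learning real-valued functions. Lecture 8 of \emph{Computational Learning Theory}, University of Oxford, 2018.
\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}, Theorem 4.12. Springer, 1991.
\bibitem{LRS} T.~Liang, A.~Rakhlin, and K.~Sridharan. Learning with square loss: localization through offset Rademacher complexity. \emph{COLT}, 2015.
\bibitem{PZTT} S.~Paik, K.~Zhou, M.~Telgarsky, and R.~J.~Tibshirani. Basic inequalities for first-order optimization with applications to statistical risk analysis. arXiv:2512.24999.
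\bibitem{SSS} K.~Sridharan, S.~Shalev-Shwartz, and N.~Srebro. Fast rates for regularized objectives. \emph{NIPS}, 2008.
\bibitem{SMR} B.~Stankewitz, N.~M\"ucke, and L.~Rosasco. From inexact optimization to learning via gradient concentration. arXiv:2106.05397.
\bibitem{VKR} T.~Va\v{s}kevi\v{c}ius, V.~Kanade, and P.~Rebeschini. The statistical complexity of early-stopped mirror descent. arXiv:2002.00189.
\bibitem{YGSR} S.~Yang, N.~Guo, M.~Santha, and P.~Rebentrost. Quantum Alphatron: quantum advantage for learning with kernels and noise. \emph{Quantum} 7, 2023. arXiv:2108.11670. Numbering follows the journal version.
\end{thebibliography}

\end{document}
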